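# Tight Regret Bounds for Stochastic-Greedy Bandits with Many Optimal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic-greedy bandit (SGB) algorithm of Fourati et al. chooses $k$ of $n$ arms under full-bandit feedback and has $(1-1/e)$-regret $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ for monotone submodular rewards. Because SGB samples the arms it explores, $n$ can be replaced by $N=n/M$ when there are $M$ disjoint optimal sets. We determine how far this guarantee can be improved. Say that an algorithm has *width* $w$ if each play contains at most $w$ arms to which it has not permanently committed. When $M\ge k$ and $N/k$ exceeds a constant, we prove that the minimax regret at width $w$ is $\tilde\Theta((Nk^2/w)^{1/3}T^{2/3})$ for horizons from $Nk^2/w$ to about $Nk^5/w$. Thus all three exponents of SGB are optimal at its own width, $w=1$. Unrestricted algorithms can save a factor $k^{1/3}$ and no more. The matching upper bound comes from a new algorithm whose regret does not grow with $n$ when $N$ is fixed.

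## 1 Introduction

In a stochastic multi-armed bandit problem, a learner repeatedly chooses an arm, sees a noisy reward, and must decide how many of its $T$ rounds to spend on learning. In the combinatorial version it chooses up to $k$ of $n$ base arms at once. Under *full-bandit feedback* it sees one number for the whole set. When the mean reward is monotone and submodular, as in influence maximization, performance is measured against $1-1/e$ times the optimum. This is the fraction that the offline greedy algorithm guarantees (Nemhauser, Wolsey, and Fisher 1978).

Nie et al. (2022, 2023) estimate each greedy step by trying every remaining arm. Fourati et al. (2024) try only a random sample, following the offline method of Mirzasoleiman et al. (2015). Their algorithm, SGB, has regret $\tilde O(n^{1/3}k^{2/3}T^{2/3})$.

SGB is intended for large ground sets, yet this bound is vacuous once $n\ge T$. The algorithm is better than the bound suggests, because it needs only a fair chance that a random arm belongs to some optimal set. With $M$ disjoint optimal sets, a smaller sample gives regret $\tilde O(N^{1/3}k^{2/3}T^{2/3})$ for $N=n/M$, however large $n$ is (Remark 1).

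Later algorithms improve on SGB, and one reaches a $\sqrt T$ rate, but their bounds grow with $n$. For ordinary bandits with $M$ optimal arms, subsampling is compatible with that rate and gives regret $\tilde O(\sqrt{NT})$. This raises a question: *How far can the regret of SGB be lowered while keeping $N$ in place of $n$?*

We show that it can be lowered by exactly a factor $k^{1/3}$, up to logarithms, and only by testing many arms in the same play.

### 1.1 Contributions

- We prove that every algorithm of width $w$ has $(1-1/e)$-regret $\Omega((Nk^2/w)^{1/3}T^{2/3})$, under the conditions of Theorem 2. The case $w=1$ shows that no rule for sampling arms or allocating plays can improve SGB within the one-arm-at-a-time greedy scheme. The case $w=k$ covers all algorithms. For the exact greedy factor $1-(1-1/k)^k$ and large $M$, the bound lasts until horizons exponential in $k$.

- We give an algorithm, block stochastic-greedy bandit (BSGB), that matches the lower bound at every width up to a factor $O(\log k\log T)$ (Theorem 1). It competes with the average value of any $M$ disjoint feasible sets, so it needs no promise that many sets are optimal.

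- The main tool is a guarantee for noisy local search over tuples (Lemma 1). Each noisy evaluation serves all coordinates at once, and the objective need not be smooth or submodular.

### 1.2 Related Work

| Reference | Width | Upper bound | Lower bound |
|---|---|---|---|
| Nie et al. (2023) | $1$ | $n^{1/3}kT^{2/3}$ | |
| Fourati et al. (2024) | $1$ | $n^{1/3}k^{2/3}T^{2/3}$ | |
| Nikolaou and Terzi (2026) | $k$ | $k\sqrt{nT}$ | |
| Quinn and Aggarwal (2026) | $k$ | $\min\{(nk)^{1/3}T^{2/3},\,nk^3\}$ | |
| This paper | any $w$ | $(Nk^2/w)^{1/3}T^{2/3}$ | $(Nk^2/w)^{1/3}T^{2/3}$ |

*Table 1: Bounds on $(1-1/e)$-regret, without logarithms. Nikolaou and Terzi treat adversarial rewards observed exactly. The lower bound holds in the range given in Theorem 2.*

Table 1 lists the closest results. For $M=1$ and $w=k$, our upper bound adds nothing to that of Quinn and Aggarwal (2026). What is new is the replacement of $n$ by $N$, and the dependence on $w$. Running an existing algorithm on a sample of $\tilde O(N)$ arms does not give this as a black box. On our hard instances with $M$ large, the best set in such a sample is worth only about $1-1/e$ of the optimum, so the approximation factor would be paid twice.

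Tajdini, Jain, and Jamieson (2024) prove $T^{2/3}$ lower bounds for *robust greedy regret*. That quantity dominates the $(1-1/e)$-regret, so their lower bounds do not transfer to it. We borrow their idea of making informative sets small, and hence costly, and we hide the optimal sets in the manner of Nemhauser and Wolsey (1978). Ordinary bandits with many optimal arms are studied by Zhu and Nowak (2020), de Heide et al. (2021), and Ji et al. (2026).

Our algorithm draws on three earlier ideas. Non-oblivious potentials for submodular maximization come from Filmus and Ward (2014), and our weights are a tilted form of those of Nikolaou and Terzi (2026). Watkins and Buttkewitz (2014) observed that Dirichlet breeding with selection by rejection is a Gibbs sampler, and Lember and Watkins (2019) noted that such chains tolerate noisy fitness. Balasubramanian et al. (2022) obtain stationarity guarantees for Langevin sampling from the total decrease of relative entropy. Lemma 1 applies that principle to a chain of the Watkins–Buttkewitz type.

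## 2 Problem Statement

Let $\Omega$ be a set of $n$ arms, let $2\le k\le n$, and let $f:2^\Omega\to[0,1]$ be an unknown monotone submodular function. In round $t\le T$ the learner plays a set $S_t$ with $|S_t|\le k$. It observes a reward in $[0,1]$ with mean $f(S_t)$, independent of the past given $S_t$.

Fix an integer $1\le M\le n/k$, known to the learner. Let $O_1,\dots,O_M$ be disjoint $k$-sets whose average value $V$ is as large as possible. The expected $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha TV-\mathbb E\sum_{t=1}^Tf(S_t).$$
If $M=1$, or if $f$ has $M$ disjoint optimal $k$-sets, then $V$ is the optimum and this is the regret studied by Fourati et al. Our lower bound uses only such instances.

An algorithm has **width** $w\in\{1,\dots,k\}$ if, whatever rewards it observes, it chooses along with $S_t$ a committed set $B_t$ such that
$$B_{t-1}\subseteq B_t\subseteq S_t,\qquad |S_t\setminus B_t|\le w.$$
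SGB has width $1$, and every algorithm has width $k$. We write
$$N=\frac nM,\quad p=\frac kN,\quad \gamma=1-\frac1k,\quad \alpha_k=1-\gamma^k,\quad \Delta=\Big(\frac{Nk^2}{wT}\Big)^{1/3}.$$
The rate to be proved is $\Delta T$. We assume $T\ge Nk^2/w$, that is, $\Delta\le1$, since otherwise this rate exceeds $T$. Note that $1-1/e\le\alpha_k\le1-1/e+1/k$.

Let $\mu$ be the uniform distribution on $\Omega$, and let $\nu$ be uniform on $U=\bigcup_lO_l$. Then $\mu\ge p\nu$ pointwise. By monotonicity and submodularity, the marginal gains of the arms of $O_l$ at any set $S$ sum to at least $f(O_l)-f(S)$. Averaging over $l$ gives
$$\mathbb E_{a\sim\nu}\big[V-f(S\cup\{a\})\big]\le\gamma\,\big(V-f(S)\big).\tag{1}$$

## 3 Proposed Algorithm

Like SGB, BSGB grows a committed set $B$ in phases and finds new arms only by uniform sampling. Each phase works on a tuple of $r\le w$ arms. The parameters are
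$$m=\Big\lceil\frac k\Delta\Big\rceil,\quad Q=\Big\lceil\frac{32m}p\Big\rceil,\quad \lambda=\Big(2\sum_{j=1}^k\frac1j\Big)^{-1},\quad K=\Big\lceil\frac{2\log m}\lambda\Big\rceil.$$
Define $v_1=1$, $q_j=\lambda v_j/j$, and $v_{j+1}=v_j-q_j$. For every $r\le k$,
$$q_1+\dots+q_r=1-v_{r+1}\le\tfrac12.$$
For a tuple $z\in\Omega^r$ and $I\subseteq[r]$, write $z_I=\{z_i:i\in I\}$.

**Procedure Test$(z)$.** Choose one of the following cases.

- With probability $1/2$, pass without playing.
- With probability $q_j$, for each $j\le r$, play $B\cup z_I$ for a uniformly random $I$ of size $j$. Pass with probability $\gamma^{r-j}$ times the observed reward.
- With the remaining probability, fail without playing.

**Procedure Evolve$(s)$.**

1. Let the population $Z^0$ consist of $m$ copies of the tuple $s$.
2. For $g=1,\dots,Q$:
   - Let $C_i(a)$ count the tuples of $Z^{g-1}$ whose $i$th entry is $a$. Independently for each $i\le r$, draw a distribution $x_i^g$ on $\Omega$ from $\mathrm{Dirichlet}(\mu+\delta_{s_i}+C_i)$.
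   - Draw tuples from the product distribution $x^g=x_1^g\otimes\dots\otimes x_r^g$ and test each one, until $m$ have passed. These form $Z^g$.
3. Return $s'\sim x^Q$ and $z\sim x^g$, where $g$ is uniform in $[Q]$.

**Algorithm 1 (BSGB).**

1. Set $B\leftarrow\emptyset$ and $k'\leftarrow k$.
2. While $k'>0$, run a phase:
   - Set $r\leftarrow\min\{w,k'\}$, and choose any $s,\hat s\in\Omega^r$.
   - Repeat $K$ times: let $(s',z)\leftarrow\text{Evolve}(s)$. With probability $\lambda/(1+\lambda)$ set both $s$ and $\hat s$ to $z$, and otherwise set $s\leftarrow s'$.
   - With probability $q_j$, for each $j\le r$, add $s_I$ to $B$ for a uniformly random $I$ of size $j$. With the remaining probability $v_{r+1}$, add $\hat s_{[r]}$ to $B$ and put $j=r$.
   - Set $k'\leftarrow k'-j$.
3. Play $B$ in all remaining rounds.

Since $|B|\le k-k'$, all plays are feasible, and the width is $w$. The vectors $x_i^g$ need not be stored, because draws from them can be generated by a Pólya urn (Blackwell and MacQueen 1973). The expected storage is then $O(k+wm)$ arm names.

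## 4 Regret Analysis

**Theorem 1.** *For every monotone submodular $f$ and every $T\ge Nk^2/w$, BSGB satisfies*
$$\mathcal R_{1-1/e}(T)\le\mathcal R_{\alpha_k}(T)\le O\big((Nk^2/w)^{1/3}\,T^{2/3}\log k\log T\big).$$

We analyze one call of Evolve, then one phase, and then the whole run. Let $\psi(z)\in[1/2,1]$ be the probability that $z$ passes the test. Define
$$\mathrm{Adv}(z)=\sum_{i=1}^r\Big(\mathbb E_{a\sim\nu}\,\psi(z_{-i},a)-\psi(z)\Big),\qquad \ell=16+4\log\frac1p+\log(m+1),$$
where $(z_{-i},a)$ is $z$ with its $i$th entry replaced by $a$. The first lemma says that Evolve gains as much as all $r$ of these replacements together, although it does not know $\nu$.

**Lemma 1.** *For any function $\psi:\Omega^r\to[1/2,1]$ and any $s$, the output of* Evolve$(s)$ *satisfies*
$$\mathbb E\,\psi(s')\ge\psi(s)+\mathbb E\,\mathrm{Adv}(z)-r\ell/m.$$
*The expected number of tests is at most $2mQ$.*

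*Proof.* The bound on tests follows from $\psi\ge1/2$. Write $\Psi(x)=\mathbb E_{z\sim x}\psi(z)$, $b_i=\mu+\delta_{s_i}$, and $\pi_0=\bigotimes_i\mathrm{Dirichlet}(b_i)$.

*Step 1: the total decrease of entropy.* Consider the joint law
$$\pi(dx,Z)=\frac1{\mathcal Z}\,\pi_0(dx)\prod_{j=1}^m\psi(Z_j)\,x(Z_j),$$
where $\mathcal Z$ is the normalizing constant. Its $x$-marginal is $\Psi(x)^m\pi_0(dx)/\mathcal Z$. The two halves of a generation sample exactly from $\pi(x\mid Z)$ and $\pi(Z\mid x)$.

Let $\mathrm{KL}(x^g)$ and $\mathrm{KL}(Z^g)$ be the divergences of the laws of these variables from the corresponding marginals of $\pi$. By data processing,
$$\mathrm{KL}(Z^{g-1})\ge\mathrm{KL}(x^g)\ge\mathrm{KL}(Z^g).$$
Put $D_g=\mathrm{KL}(Z^{g-1})-\mathrm{KL}(x^g)\ge0$.

Under $\pi_0$, the variable $x_i(s_i)$ is $\mathrm{Beta}(1+1/n,\,1-1/n)$, so its $m$th moment is at least $1/(m+1)$. Hence
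$$\mathrm{KL}(Z^0)\le\log\mathcal Z-m\log\psi(s)+r\log(m+1).$$
The divergence of the law of $x^Q$ from $\pi_0$ is nonnegative, so $\mathrm{KL}(x^Q)\ge\log\mathcal Z-m\,\mathbb E\log\Psi(x^Q)$. Therefore
$$\sum_{g=1}^QD_g\le m\,\mathbb E\log\frac{\Psi(x^Q)}{\psi(s)}+r\log(m+1).\tag{2}$$

*Step 2: the decrease in one generation.* Fix $g$, and write $x=x^g$ and $Z=Z^{g-1}$. The conditional law of $x$ given $Z$ is that of $\pi$. By the chain rule, $D_g$ is therefore the expected divergence of the conditional law of $Z$ given $x$ from $\pi(\cdot\mid x)$. The variational formula for relative entropy gives, for every bounded $h(x,Z)$,
$$D_g\ge\mathbb E\,h-\mathbb E\log\mathbb E_\pi[e^h\mid x].\tag{3}$$
We choose $h$ as follows. Let
$$A_i(a)=\Psi(x_{-i},\delta_a)-\Psi(x),\qquad \phi(t)=\frac{\log(1+pe^{mt/4})}{4m},\qquad u_i(a)=\phi(A_i(a)),$$
$$\Xi(z)=\sum_{i=1}^r\big(u_i(z_i)-\langle x_i,u_i\rangle\big),\qquad h=-\sum_{j=1}^m\Xi(Z_j).$$
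Here $\langle x_i,u_i\rangle=\sum_ax_i(a)u_i(a)$. The function $\phi$ is nonnegative, increasing and $1$-Lipschitz.

To compute $\mathbb E h$, fix $i$ and $a$, and write $x_i=y\delta_a+(1-y)x'$ with $x'(a)=0$. Given $Z$, $x_{-i}$ and $x'$, the variable $y$ is Beta with first parameter $b_i(a)+C_i(a)$ and parameter sum $m+2$. As a function of $y$, $A_i(a)$ is a constant multiple of $1-y$, so $(1-y)\,\partial_yA_i(a)=-A_i(a)$. Integration by parts against the Beta density gives
$$\mathbb E\big[(b_i(a)+C_i(a)-(m+2)y)\,u_i(a)\big]=-\mathbb E\big[y(1-y)\,\partial_yu_i(a)\big]=\mathbb E\big[y\,A_i(a)\,\phi'(A_i(a))\big].$$
Since $h=-\sum_i\langle C_i-mx_i,u_i\rangle$, summing over $a$ and $i$ yields
$$\mathbb E\,h=\sum_i\mathbb E\big[\langle b_i,u_i\rangle-\langle x_i,\,2u_i+A_i\phi'(A_i)\rangle\big].\tag{4}$$

For the second term of (3), fix $x$ and let $\mathbb E_x$ denote expectation over $z\sim x$. Then
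$$\mathbb E_\pi[e^h\mid x]=\big(\mathbb E_x[\psi e^{-\Xi}]/\Psi(x)\big)^m.$$
The variables $A_i(z_i)$ are the mutually orthogonal projections of $\psi-\Psi(x)$ onto the single coordinates. Thus
$$\sigma^2:=\sum_i\mathrm{Var}(u_i(z_i))\le\sum_i\mathrm{Var}(A_i(z_i))\le\mathrm{Var}(\psi)\le1.$$
The summands of $\Xi$ are independent, centered, and at most $1$ in absolute value, so $\mathbb E_xe^{-\Xi}\le e^{\sigma^2}\le1+2\sigma^2$. Also $\mathbb E_x[\psi\Xi]=\sum_i\langle x_i,A_iu_i\rangle$. This is nonnegative because $A_i(z_i)$ is centered and $\phi$ is increasing. Using $e^{-\Xi}-1+\Xi\ge0$, $\Psi\le1$ and $\psi/\Psi\le2$, we get
$$\frac{\mathbb E_x[\psi e^{-\Xi}]}{\Psi(x)}\le1-\mathbb E_x[\psi\Xi]+2\,\mathbb E_x[e^{-\Xi}-1+\Xi]\le1-\sum_i\langle x_i,\,A_iu_i-4u_i^2\rangle.\tag{5}$$

Combining (3)–(5) gives
$$D_g\ge\sum_i\mathbb E\big[\langle b_i,u_i\rangle+\langle x_i,\chi(A_i)\rangle\big],\qquad \chi(t)=mt\phi(t)-4m\phi(t)^2-2\phi(t)-t\phi'(t).$$
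Lemma 5 in the Appendix shows that $\chi\ge-p/m$. Moreover $b_i\ge p\nu$, $u_i\ge0$, and $\phi(t)\ge t/16-\log(1/p)/(4m)$. Since $\sum_i\langle\nu,A_i\rangle=\mathbb E_x\mathrm{Adv}$,
$$D_g\ge p\Big(\frac1{16}\,\mathbb E\big[\mathbb E_{x^g}\mathrm{Adv}\big]-\frac rm-\frac{r\log(1/p)}{4m}\Big).\tag{6}$$

*Step 3: conclusion.* Average (6) over $g$, and use $D_g\ge0$ and $Q\ge32m/p$. This gives
$$\frac1{2m}\sum_gD_g\ge\mathbb E\,\mathrm{Adv}(z)-\frac rm\Big(16+4\log\frac1p\Big).$$
By $t\ge1+\log t$, inequality (2), and $1/2\le\psi(s)\le1$,
$$\mathbb E\psi(s')=\mathbb E\Psi(x^Q)\ge\psi(s)\Big(1+\mathbb E\log\frac{\Psi(x^Q)}{\psi(s)}\Big)\ge\psi(s)+\frac1{2m}\sum_gD_g-\frac rm\log(m+1).$$
The last two displays prove the lemma. ∎

The proof does not require the chain to mix. The next lemma converts it into progress at the rate of the greedy algorithm.

**Lemma 2.** *Given the past, a phase with tuple length $r$ increases $\gamma^{k'}(V-f(B))$ by at most $2r\ell/(\lambda m)$ in expectation.*

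*Proof.* Let $F_j(z)$ be the average of $f(B\cup z_I)$ over all $I\subseteq[r]$ of size $j$. Define
$$Y_j(z)=\gamma^{r-j}\big(V-F_j(z)\big)-\gamma^r\big(V-f(B)\big),\qquad L(z)=\sum_{j=1}^rq_jY_j(z).$$
Thus $Y_j$ measures how far $j$ random entries of $z$ fall behind the guarantee for $j$ greedy steps. We have $Y_0=0$, and $Y_j\le1$ by monotonicity. Since $\psi=1/2+\sum_jq_j\gamma^{r-j}F_j$, the sum $\psi+L$ is constant.

Replacing entry $i$ affects $f(B\cup z_I)$ only if $i\in I$. Applying (1) to the sets $B\cup z_{I\setminus\{i\}}$ gives
$$\sum_i\big(\mathbb E_{a\sim\nu}F_j(z_{-i},a)-F_j(z)\big)\ge j\big[(V-F_j(z))-\gamma(V-F_{j-1}(z))\big].$$
Multiply by $q_j\gamma^{r-j}$, use $jq_j=\lambda v_j$, and sum by parts:
$$\mathrm{Adv}\ge\lambda\sum_{j=1}^rv_j(Y_j-Y_{j-1})=\lambda\,(L+v_{r+1}Y_r).$$
Lemma 1 now gives
$$\mathbb E L(s')+\lambda\,\mathbb E\big[L(z)+v_{r+1}Y_r(z)\big]\le L(s)+r\ell/m.\tag{7}$$

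Let $W=L(s)+v_{r+1}Y_r(\hat s)$, and let $W^+$ be its value after one of the $K$ repetitions. Adding $v_{r+1}Y_r(\hat s)$ to both sides of (7) gives
$$(1+\lambda)\,\mathbb E[W^+\mid s,\hat s]\le W+r\ell/m.$$
Initially $W\le1$, and $(1+\lambda)^{-K}\le1/m$. After $K$ repetitions, therefore,
$$\mathbb EW\le\frac{r\ell}{\lambda m}+\frac1m\le\frac{2r\ell}{\lambda m}.$$
By the rule for enlarging $B$, the expected change of $\gamma^{k'}(V-f(B))$ is exactly $\gamma^{k'-r}\,\mathbb EW$. ∎

**Corollary 1.** *If exploration runs to completion, the final set satisfies $\mathbb Ef(B)\ge\alpha_kV-4k\ell/(\lambda m)$. The expected number of exploratory plays is at most $8kmQK/w$.*

*Proof.* Given the past, each phase has $j=r$ with probability at least $1/2$. The values of $j$ sum to $k$, so the values of $r$ have expected sum at most $2k$. The quantity $\gamma^{k'}(V-f(B))$ starts at no more than $\gamma^kV$ and ends at $V-f(B)$. Lemma 2 gives the first claim.

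At most $\lceil k/w\rceil$ phases have $j=r$, so the expected number of phases is at most $4k/w$. Each phase uses at most $2mQK$ tests in expectation. ∎

*Proof of Theorem 1.* Let $T_0$ be the number of exploratory plays when exploration is allowed to continue past the horizon. Then $\sum_{t\le T}f(S_t)\ge Tf(B)-T_0$, so
$$\mathcal R_{\alpha_k}(T)\le\underbrace{8kmQK/w}_{\text{exploration}}+\underbrace{4Tk\ell/(\lambda m)}_{\text{exploitation}}.$$
Here $1/\lambda=O(\log k)$. Since $T\ge Nk$, both $\ell$ and $\log m$ are $O(\log T)$. Finally, $km^2/(pw)=Nm^2/w\le4\Delta T$ and $Tk/m\le\Delta T$. Both terms are therefore $O(\Delta T\log k\log T)$. ∎

**Remark 1.** For $w=1$, SGB itself attains this rate after retuning. Let it sample $\lceil p^{-1}\log T\rceil$ unselected arms per phase, or all of them if fewer remain, and play each candidate $\lceil k^2/\Delta^2\rceil$ times. Couple its sample to contain the unselected arms among that many independent uniform draws. With probability at least $1-1/T$ one draw lies in $U$, and the first such draw has law $\nu$. Choosing by empirical means loses $O(\Delta\sqrt{\log T}/k)$ per phase in expectation. By (1), the final set has expected value at least $\alpha_kV-k/T-O(\Delta\sqrt{\log T})$. Exploration takes $O(\Delta T\log T)$ rounds, so the regret is $O(N^{1/3}k^{2/3}T^{2/3}\log T)$.

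## 5 Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $p\le c$ and $T\ge Nk^2/w$, and fix any algorithm of width $w$.*

*(a) If $c\Delta\ge\max\{1/M,\ (\log T)/k\}$, then some instance has*
$$\mathcal R_{1-1/e}(T)\ge c\,(Nk^2/w)^{1/3}T^{2/3}.$$

*(b) If $M\ge T^3$ and $T\le p^{-ck}$, then some instance has*
$$\mathcal R_{\alpha_k}(T)\ge c\,(Nk^2/w)^{1/3}T^{2/3}.$$

*In both cases the instance has Bernoulli rewards, $f(\emptyset)=0$, and $M$ disjoint optimal sets.*

For $M\ge k$, the condition in (a) reads $T\log^3T\le c^3Nk^5/w$. We have not optimized $c$.

The instance has two hidden layers. A set $G$ of good arms can be learned, but at first only from small sets, which are costly to play. Inside $G$ lie the optimal sets, which the learner is unlikely to detect at all. The second layer prevents it from repaying its exploration with rewards well above the benchmark.

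### 5.1 Hard Instances

Let $\epsilon=\Delta/500$. Define $\theta(b)=0$ for $b\le k/8$ and $\theta(b)=1$ for $b\ge k/4$. In between, let $\theta(b)=3t^2-2t^3$ with $t=8b/k-1$. Then $\theta$ is continuously differentiable, $0\le\theta'\le12/k$, and $|\theta''|\le384/k^2$ on each piece.

For an integer $1\le d\le k$, put
$$\beta(b)=\gamma^b\big(1+\epsilon\theta(b)\big),\qquad 
\Gamma(j)=\begin{cases}\gamma^j,&0\le j\le d,\\ \gamma^{d-1}(k+d-1-j)/k,&d\le j\le k.\end{cases}$$
Given $G\subseteq\Omega$ and disjoint $k$-sets $O_1,\dots,O_M\subseteq G$ with union $U$, define
$$f(S)=1-\beta(|S\setminus G|)\;\gamma^{|S\cap(G\setminus U)|}\prod_{l=1}^M\Gamma(|S\cap O_l|).$$

**Lemma 3.** *The function $f$ is monotone and submodular, takes values in $[0,1]$, and has $f(\emptyset)=0$. Each $O_l$ is optimal, with value $V\ge1-(d-1)/k$. If $|S\cap O_l|\le d$ for all $l$, then $f(S)$ equals*
$$f_G(S):=1-\gamma^{|S|}\big(1+\epsilon\,\theta(|S\setminus G|)\big).$$

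*Proof.* Let $\kappa=-\log\gamma\ge1/k$. Differentiation gives
$$\beta'(b)\le-\kappa\gamma^b(1-12\epsilon)<0,\qquad \beta''(b)\ge\kappa^2\gamma^b(1-408\epsilon)>0.$$
The decrement $\Gamma(j)-\Gamma(j+1)$ equals $\gamma^{\min\{j,d-1\}}/k$. So each factor of $1-f$ is a nonnegative, nonincreasing, convex function of its count, and equals $1$ at zero. The marginal gain of an arm is the decrement of its own factor times the product of the other factors. Both are nonnegative and nonincreasing in $S$, which proves the first sentence.

The ratio $\Gamma(j+1)/\Gamma(j)$ is nonincreasing and at most $\gamma$. The corresponding ratios of the first two factors are at least $\gamma$. Adding an arm to a set of size $j<k$ therefore multiplies $1-f$ by at least $\Gamma(j+1)/\Gamma(j)$. Hence every feasible $S$ has
$$1-f(S)\ge\Gamma(k)=1-f(O_l),$$
and $\Gamma(k)\le(d-1)/k$. The last claim follows from the definitions. ∎

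### 5.2 The Cost of Finding Good Arms

On feasible sets $0\le f_G\le\alpha_k$, so every term in the next sum is nonnegative.

**Lemma 4.** *Let $p\le2^{-17}$ and $T\le p^{-k/32}$. Put each arm in $G$ independently with probability $\rho=2p$, and run an algorithm of width $w$ on Bernoulli rewards with mean $f_G$. With probability at least $1/2$,*
$$\sum_{t=1}^T\big(\alpha_k-f_G(S_t)\big)\ge\Delta T/5000.\tag{8}$$

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. Call a set *small* if it has at most $k/2$ arms, and *large* otherwise. Let $\tau=\lfloor\Delta T/1000\rfloor$.

Consider a *censored* environment with Bernoulli rewards. The first $\tau$ small plays have mean $f_G(S)$, and later small plays have mean $1/2$. Every large play has mean $1-\gamma^{|S|}(1+\epsilon)$. Let $X\in\{0,1\}^T$ be the resulting rewards. Let $\mathcal E$ be the event that some set played in this environment contains more than $k/4$ arms of $G$.

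*Step 1: outside $\mathcal E$, inequality (8) holds.* Outside $\mathcal E$, each large play has more than $k/4$ arms outside $G$, so its censored mean equals $f_G$. Under the natural coupling, the censored and original runs agree until the $(\tau+1)$st small set has been chosen.

A small play contributes at least $\gamma^{k/2}-\gamma^k\ge1/5$ to (8), so $\tau+1$ of them suffice. If there are at most $\tau$, the runs agree throughout. Every round then contributes at least $\min\{1/5,\epsilon\gamma^k\}\ge\Delta/2000$. It remains to show that $\mathbb P(\mathcal E)\le1/2$.

*Step 2: information about one arm.* Fix an arm $a$ and the membership in $G$ of all other arms. Let $P_0$ and $P_1$ be the laws of $X$ when $a\notin G$ and $a\in G$, respectively. Let $P_*$ be the law when $a$ counts as a member of $G$ exactly in the rounds with $a\notin B_t$. Let $T_a$ count those of the first $\tau$ small plays that have $a\in S_t\setminus B_t$.

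The means under $P_0$ and $P_*$ differ only in these $T_a$ rounds, and by at most $12\epsilon/k$. If they differ, then $|S_t|>k/8$, so both lie in $[1/10,9/10]$. Bounding each Bernoulli divergence by the $\chi^2$-divergence, the chain rule gives
$$\mathrm{KL}(P_0\|P_*)\le\frac{(12\epsilon/k)^2}{0.09}\,\mathbb E_0T_a\le\frac{\Delta^2}{k^2}\,\mathbb E_0T_a.$$

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, which is at most $\mathrm{KL}(P\|P')$. The laws $P_1$ and $P_*$ agree on every reward sequence for which $a\notin B_T$. Hence
$$H^2(P_0,P_1)\le H^2(P_0,P_*)+P_0(a\in B_T)+P_*(a\in B_T).$$
Also $P_*(a\in B_T)\le2P_0(a\in B_T)+2H^2(P_0,P_*)$. It follows that
$$H^2(P_0,P_1)\le3\,\mathbb E_0\Big[\frac{\Delta^2}{k^2}T_a+\mathbf 1\{a\in B_T\}\Big].\tag{9}$$

*Step 3: information about $G$.* The width condition gives $\sum_aT_a\le\tau w$, and $|B_T|\le k$. Average (9) over the membership of the other arms. Since $\mathbb P(a\notin G)\ge1/2$, removing the conditioning on $a\notin G$ costs a factor at most $2$. Thus
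$$\sum_a\mathbb E\,H^2(P_0,P_1)\le6\Big(\frac{\Delta^2\tau w}{k^2}+k\Big)\le6\Big(\frac N{1000}+k\Big).$$
The membership indicators $G_a$ are independent, so $I(G;X)\le\sum_aI(G_a;X\mid G_{-a})$. By Lemma 6 in the Appendix and $\log(1/\rho)\ge16\log2>5$,
$$I(G;X)\le2\rho\log\frac1\rho\cdot6\Big(\frac N{1000}+k\Big)=24\,(10^{-3}+p)\,k\log\frac1\rho\le\frac k{40}\log\frac1\rho.$$

*Step 4: the event $\mathcal E$ is unlikely.* The played sets are functions of $X$. If $G$ were independent of $X$, the probability of $\mathcal E$ would be at most $T2^k\rho^{k/4}$. This is at most $\rho^{k/8}$, because $T$ and $2^k$ are each at most $\rho^{-k/16}$. Data processing for the indicator of $\mathcal E$ gives
$$\mathbb P(\mathcal E)\le\frac{I(G;X)+\log2}{(k/8)\log(1/\rho)}\le\frac15+\frac1{2k}<\frac12.\qquad∎$$

### 5.3 Proof of Theorem 2

Let $c_0=1/20000$ and $c=c_0/64$. In case (a) we have $T\le e^{ck}\le p^{-ck}$, so Lemma 4 applies in both cases. In both cases $M\ge64$. Since $\mathbb E|G|=2kM$, Chernoff's bound gives $\mathbb P(|G|<kM)\le e^{-kM/4}\le1/4$.

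We can therefore fix $G$ with $|G|\ge kM$ for which (8) holds with probability at least $1/4$. For this $G$,
$$\mathbb E\sum_t\big(\alpha_k-f_G(S_t)\big)\ge c_0\Delta T.$$

Choose disjoint $k$-sets $O_1,\dots,O_M$ uniformly in $G$, independently of the run on $f_G$. Any $d+1$ given arms lie in a common $O_l$ with probability at most $M(k/|G|)^{d+1}\le M^{-d}$. So the probability that the run ever plays more than $d$ arms of one $O_l$ is at most
$$\xi=T\binom k{d+1}M^{-d}.$$
Fix a choice of the sets for which this probability is at most $\xi$. By Lemma 3, the runs on $f$ and $f_G$ can be coupled to coincide except with probability $\xi$. On the instance $f$, therefore,
$$\alpha_kT-\mathbb E\sum_tf(S_t)\ge(c_0\Delta-\xi)\,T.\tag{10}$$
Since $T\ge k^2/p$ and $\Delta\ge1/T$, we have $k^2/T^2\le c\Delta$.

For (b), take $d=1$. Then $V=1$ and $\xi\le k^2/T^2\le c\Delta$, so (10) proves the claim.

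For (a), take $d=\lceil c_0\Delta k/8\rceil=\lceil8c\Delta k\rceil$. The hypothesis gives $8\log T\le d\le c_0\Delta k/4$ and $dM\ge8k\ge e^2k$. Hence
$$\xi\le Tk\Big(\frac{ek}{dM}\Big)^d\le Tke^{-d}\le\frac{k^2}{T^2}\le c\Delta.$$
By Lemma 3, $(1-1/e)V\ge\alpha_k-d/k\ge\alpha_k-c_0\Delta/4$. With (10), this gives
$$\mathcal R_{1-1/e}(T)\ge(3c_0/4-c)\,\Delta T\ge c\,\Delta T.\qquad∎$$

**Remark 2.** Upper limits on the horizon are needed. Since $\alpha_k-(1-1/e)=\Theta(1/k)$, Theorem 1 makes the $(1-1/e)$-regret negative on every instance with $V\ge1/2$ once $\Delta\log k\log T$ falls below a small multiple of $1/k$. For such instances, which include ours, the horizon range in (a) is the longest possible up to logarithms.

For (b) with $w=k$, draw $\lceil p^{-k}\log T\rceil$ uniform $k$-tuples and run an ordinary bandit algorithm on them. With probability at least $1-1/T$ one lies in $U^k$, and by (1) the first such tuple has expected value at least $\alpha_kV$. The regret is $\tilde O(\sqrt{p^{-k}T})$, so the $T^{2/3}$ rate ends at $T=p^{-\Theta(k)}$.

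**Remark 3.** Theorem 2 needs $M$ to be at least of order $1/\Delta$. It does not give a $T^{2/3}$ lower bound in terms of $n$ alone. For $T\ge nk^2/w$, choosing $M=\lceil c^{-3/2}\sqrt{wT/(nk^2)}\rceil$ gives the worst-case bound $\Omega(k\sqrt{nT/w})$ over instances with $n$ arms, whenever the remaining hypotheses of (a) hold.

## 6 Conclusion

Subsampling makes the regret of SGB depend on the density of optimal arms and not on the size of the ground set. With many optimal sets, and over the horizons of Theorem 2, the best guarantee of this kind at width $w$ is $\tilde\Theta((Nk^2/w)^{1/3}T^{2/3})$. The exponents of $N$ and $T$ in SGB cannot be improved by any algorithm. Its factor $k^{2/3}$ is the exact cost of testing one arm at a time, and testing $k$ arms together lowers it to $k^{1/3}$.

## Appendix: Lemmas and Proofs

**Lemma 5.** *For $0<p\le1$, the function $\chi$ in the proof of Lemma 1 satisfies $\chi(t)\ge-p/m$ for all real $t$.*

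*Proof.* Put $y=mt/4$ and $\Lambda=\log(1+pe^y)=4m\phi(t)$. Then
$$\chi=(4y-\Lambda-2)\,\phi-t\phi'.$$
From $u/(1+u)\le\log(1+u)\le u$ we get $0\le\phi'\le m\phi/4$ and $\phi\le pe^y/(4m)$.

If $y\ge0$, then $\Lambda\le y+1$ and $t\phi'\le y\phi$, so $\chi\ge(2y-3)\phi$. This is nonnegative for $y\ge3/2$. For smaller $y$ it is at least $-p/m$, because $(3-2y)e^y\le2\sqrt e<4$.

If $y<0$, then $\Lambda\le1$ and $t\phi'\le0$, so
$$\chi\ge-\frac p{4m}(3+4|y|)e^{-|y|}\ge-\frac pm.\qquad∎$$

Inequalities of the next kind are known (Yang and Barron 1998; Pensia, Jog, and Loh 2024). We include a proof to fix the constants.

**Lemma 6.** *Let $J$ be a Bernoulli variable with mean $\rho\le1/2$, and let $X$ have law $P_J$ given $J$, on a finite set. Then*
$$I(J;X)\le\rho\,\big(5+\log(1/\rho)\big)\,H^2(P_0,P_1).$$

*Proof.* We first show that, for $t\ge0$,
$$t\log t-t+1\le\big(2+\max\{0,\log t\}\big)(\sqrt t-1)^2.$$
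Put $y=\sqrt t$. For $y\ge1$ the claim is $2(2y-1)\log y\le(y-1)(3y-1)$, which follows from $2\log y\le y-1/y$. For $y\le1$ it is $2y^2\log y\le(y-1)(3y-1)$, which follows from $\log y\le2(y-1)/(y+1)$. In each case the substitution reduces the claim to $(y-1)^2\ge0$.

Consequently, if $P\le RP'$ pointwise with $R\ge1$, then $\mathrm{KL}(P\|P')\le(2+\log R)H^2(P,P')$.

Let $\bar P=\rho P_1+(1-\rho)P_0$, so that
$$I(J;X)=\rho\,\mathrm{KL}(P_1\|\bar P)+(1-\rho)\,\mathrm{KL}(P_0\|\bar P).$$
We have $P_1\le\bar P/\rho$ and $P_0\le2\bar P$. By convexity, $H^2(P_1,\bar P)\le H^2(P_0,P_1)$ and $H^2(P_0,\bar P)\le\rho H^2(P_0,P_1)$. Substituting these bounds proves the lemma. ∎
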